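# Concentration Signaling Is Within a Universal Factor of Token Capacity for Independently Moving Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two senders on a molecular channel. One chooses the number, release times and payloads of its tokens exactly. The other chooses only a mean release profile, and its tokens leave as a Poisson process. Tokens move independently and are captured at most once. Both senders have the same receiver and the same average energy budget, with no peak constraint. We prove that the first capacity is at most 14 times the second, for every budget and every law of delay, loss and corruption. The factor falls to $2+\epsilon$ if the second sender's energy is multiplied by a constant depending only on $\epsilon$, and 2 is best possible. The ratio tends to one as the information per token grows, and also as the largest capture probability vanishes. For identical tokens whose first-passage density has bounded variation, the ratio of information rates tends to one at high load. This last result holds even if the second sender is slotted and its receiver only counts arrivals, in suitably shrinking windows that hold a growing number of tokens.

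## I. Introduction

Much of molecular communication theory lets the sender choose a concentration and leaves the individual molecules to chance. Rose and Mian [1], [2] argued that such models cannot be assumed to reveal fundamental limits. They proposed a finer model in which the sender schedules and inscribes each "token." By data processing, this model bounds the concentration models from above. They left the size of the gap open and singled out its quantification as an important task [1, Sec. VI-A].

We show that the ratio of the two capacities is bounded by an absolute constant. Let $C_{\rm tok}(\mathcal E)$ and $C_{\rm con}(\mathcal E)$ be the capacities under token control and under Poisson release, with the same receiver, mean energy $\mathcal E$ and no peak constraint. For tokens that move independently and are captured at most once, we prove the following.

- *Every medium.* $C_{\rm con}(\mathcal E)\le C_{\rm tok}(\mathcal E)\le14\,C_{\rm con}(\mathcal E)$. One conversion rule, which does not depend on the medium, achieves this.
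- *The sharp factor.* $C_{\rm tok}(\mathcal E)\le(2+\epsilon)C_{\rm con}(A_\epsilon\mathcal E)$ with $A_\epsilon$ universal. The number 2 cannot be lowered.
- *Informative tokens.* Of $\iota$ nats per token, concentration signaling loses at most $2+\log(1+\iota/2)$.
- *Lossy media.* If every capture probability is at most $\eta\le1/2$, the ratio is at most $(1+2\sqrt\eta)^2$.
- *High load.* For identical tokens and a first-passage density of bounded variation, slotted Poisson release and window counting, with suitably shrinking slots, attain the token information rate to first order.

We first review earlier work and fix the model. Next we develop four information inequalities. We then combine them into capacity comparisons, and close with implications and open questions.

## II. Tokens and Concentrations

### A. Token control: a natural world perspective

A cell that opens a pore sets a mean flux, and the number of molecules that pass is random. Most of those molecules may also miss their target. In free three-dimensional diffusion, an absorbing sphere of radius $a$ centered at distance $d$ captures a fraction $a/d$ [3]. We ask how much a perfectly precise emitter could gain, in these conditions and in all others.

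### B. Token control: an engineering perspective

The survey [4] treats timing transmitters and Poisson concentration transmitters as separate models. The slotted form of the latter is the LTI-Poisson channel [5]. Bounds for the former appear in [1], [2], and scaling laws in slotted time appear in [6].

The closest mathematics concerns the noisy permutation channel [7], which is a token channel with a fixed number $M$ of tokens. For a fixed, strictly positive transition matrix, Tang and Polyanskiy [8] showed that i.i.d. release attains the optimal coefficient of $\log M$; see [9] for refinements. Their block-diagonal examples show that exact release can double this coefficient.

For general alphabets, Han and Niles-Weed [10] bounded the information by a covering bound for i.i.d. sampling plus a remainder. Liang and Han [11] sharpened the divergence estimate behind that remainder. These remainders depend on the channel and are not uniformly bounded. Particular large-alphabet regimes are analyzed in [12], [13]. We know of no earlier bound on the ratio of the two capacities that is uniform over channels.

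### C. Token control: model distillation

We assume that

- tokens are delayed, altered or lost independently;
- each token is observed at most once, and there are no background tokens;
- energy is additive over tokens and is constrained only in mean.

## III. Mathematical Formulation

Table I collects the notation. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $W(\cdot\mid x)$ | Arrival law of a token launched at $x$ |
| $\mathbf T$, $M$ | Token schedule and its size |
| $\vec{\mathbf S}$ | Unlabeled arrivals from $\mathbf T$ |
| $\Lambda$, $\mathbf N$ | Dose (mean release profile) and its arrivals |
| $F(u)$ | Information carried by the dose $u\mathbf T$ |
| $J$ | Divergence of the arrivals from a Poisson law |
| $H_P(n)$ | Entropy of a Poisson variable of mean $n$ |

*Table I. Notation.*

A launch point $x\in\mathcal X$ may specify a time, an emitter and a payload. An arrival point $y\in\mathcal Y$ is whatever the receiver measures about one token. Both spaces are standard Borel. A *medium* is a kernel $W(\cdot|x)$ of mass at most one, where the missing mass is the probability of loss. A token costs $c(x)\ge c_0>0$.

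A *schedule* $\mathbf T=\{T_1,\dots,T_M\}$ is a random finite multiset in $\mathcal X$, also viewed as a counting measure. The receiver sees the multiset $\vec{\mathbf S}$ of arrivals. A *dose* is a random finite measure $\Lambda$ on $\mathcal X$, possibly with atoms. It releases a Poisson process of mean $\Lambda$, so its arrivals $\mathbf N$ are Poisson with mean $\Lambda W$. Define

$$C_{\rm tok}(\mathcal E)=\sup_{E\int c\,d\mathbf T\le\mathcal E}I(\mathbf T;\vec{\mathbf S}),\qquad C_{\rm con}(\mathcal E)=\sup_{E\int c\,d\Lambda\le\mathcal E}I(\Lambda;\mathbf N).$$

These are the capacities for independent uses of the medium. Admissible schedules have $EM<\infty$, which we assume throughout. We have

$$C_{\rm con}(\mathcal E)\le C_{\rm tok}(\mathcal E),\qquad C_{\rm con}(A\mathcal E)\le A\,C_{\rm con}(\mathcal E)\quad(A\ge1).\tag{1}$$

The first inequality is data processing. For the second, use a dose with probability $1/A$, send nothing otherwise, and apply concavity of information in the input law.

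Given the law of $\mathbf T$, let $F(u)=I(\mathbf T;\mathbf N)$ for the dose $\Lambda=u\mathbf T$. If $\mathbf T$ meets the budget $\mathcal E$, then $F(u)\le C_{\rm con}(u\mathcal E)$.

**Reduction to finite $\mathcal Y$.** Take nested finite partitions that generate the Borel sets of $\mathcal Y$. The information in the cell counts increases to $I(\mathbf T;\vec{\mathbf S})$, and likewise to $I(\Lambda;\mathbf N)$. The hypotheses on the medium in Theorems 5–9 survive the merging of outputs. It therefore suffices to prove their inequalities for finite $\mathcal Y$, which we assume until Section V-D. Arrivals are then count vectors of finite entropy.

For a fixed schedule $\{t_m\}$ put

$$W_m=W(\cdot|t_m),\qquad w=\sum_mW_m,\qquad q_m=W_m/w,$$

and for $f\ge0$ on $[1,\infty)$ put

$$\langle f\rangle=\sum_{y}\sum_m w(y)\,q_m(y)^2f\big(1/q_m(y)\big).\tag{2}$$

Terms with $W_m(y)=0$ are omitted. If the tokens land with certainty in separate groups of sizes $n_i$, then $\langle f\rangle=\sum_if(n_i)$. So (2) is a soft count of resolvable groups, weighted by a function of their size. For lossless media, $\langle1\rangle$ is the trace of the overlap matrix of [10].

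Let $\phi(z)=z\log z-z+1$, so that $0\le\phi(z)\le(z-1)^2$. We use the standard bound [14]

$$H_P(n)\le\tfrac12\log\big(2\pi e(n+\tfrac1{12})\big).\tag{3}$$

We also use two facts from [15, Chs. II, VI]. Consider finitely many counting processes on $[0,s_0]$, with no common jumps and with bounded predictable intensities $\alpha_s(i)$ in some filtration. First, if the intensities are deterministic, the processes are independent and Poisson. Second, in general, the divergence of their law from that of independent Poisson processes with continuous positive rates $\nu_s(i)$ is at most

$$E\int_0^{s_0}\sum_i\nu_s(i)\,\phi\big(\alpha_s(i)/\nu_s(i)\big)\,ds.\tag{4}$$

The likelihood formula gives equality in the internal filtration, and Jensen's inequality gives the bound in a larger one.

## IV. Information Theoretic Analysis

Exact release makes the arrivals more regular than a Poisson process. We bound the value of that regularity by an expression of the form (2). We then show that a concentration sender can transmit a comparable expression.

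### A. The Distance From Poisson

Fix a schedule. Let $P$ be the law of its arrivals, and let $\mathrm{Poi}(w)$ be the law of independent Poisson counts with means $w(y)$. Define

$$J=D\big(P\,\|\,\mathrm{Poi}(w)\big).$$

Replacing each token by a Poisson(1) number of copies produces $\mathrm{Poi}(w)$. The constant 1 has divergence 1 from Poisson(1), so data processing gives $J\le M$.

For a finer bound we reveal the tokens in random order, as in comparisons of sampling with and without replacement [16]. Give token $m$ an independent uniform *reading time* $U_m\in[0,1]$, unrelated to physical time, and reveal its fate at time $U_m$. Arrivals at $y$ are then read with intensity $w(y)r_s(y)$, where

$$r_s=\frac1{1-s}\sum_mq_m1\{U_m\ge s\},\qquad Er_s=1,\qquad \operatorname{Var}r_s=\frac{s}{1-s}\sum_mq_m^2.\tag{5}$$

Apply (4) and let $s_0\uparrow1$. Data processing and lower semicontinuity of divergence give

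$$J\le\sum_yw(y)\int_0^1E\phi(r_s(y))\,ds.\tag{6}$$

Fix $y$ and $s$. Put $u=1-s$ and $n_m=u/q_m$, and let $X_n$ be Poisson with mean $n$. The Laplace transform of $X_{n_m}/n_m$ is $\psi_m(z)=\exp(-n_m(1-e^{-z/n_m}))$. Since $\sum_mq_m=1$, the arithmetic-geometric mean inequality gives

$$Ee^{-zr_s}=\prod_m\big(1-u(1-e^{-z/n_m})\big)\le\prod_m\psi_m(z)^{q_m}\le\sum_mq_m\psi_m(z).\tag{7}$$

Now

$$\phi(r)=\int_0^\infty\big(e^{-zr}-e^{-z}+ze^{-z}(r-1)\big)\frac{dz}{z^2},$$

because both sides have second derivative $1/r$ and vanish to first order at $r=1$. The integrand is nonnegative, and all the variables in (7) have mean one. Hence

$$E\phi(r_s)\le\sum_mq_m\,E\phi(X_{n_m}/n_m).$$

Differentiating $H_P(n)=n-n\log n+E\log X_n!$ gives

$$H_P'(n)=E\log(X_n+1)-\log n=E\phi(X_n/n).$$

Finally, $\int_0^1H_P'(u/q_m)\,du=q_mH_P(1/q_m)$. Substituting in (6) proves our first theorem.

**Theorem 1 (Distance From Poisson).** *For finite $\mathcal Y$ and every fixed schedule,*
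$$J\le\min\{M,\langle H_P\rangle\}.$$

### B. An Upper Bound on Token Information

We use a noisy description of the schedule in place of the deterministic covers of [8], [10], [17].

Given $\mathbf T$, let $(\mathbf N_u)_{u\ge0}$ be independent Poisson processes with rates $w(y)$, independent of $\vec{\mathbf S}$. The count $\mathbf N_u$ is sufficient for the path up to $u$, and $I(\mathbf T;\mathbf N_u)=F(u)$. Put

$$\hat w=E[w\mid\mathbf N_u],\qquad \ell(u)=E\,D\big(\mathrm{Poi}(w)\|\mathrm{Poi}(\hat w)\big)=E\sum_y\hat w\,\phi(w/\hat w).$$

The log-likelihood ratio of two Poisson laws is affine in the counts, and $P$ has mean $w$. Therefore

$$\begin{aligned}I(\mathbf T;\vec{\mathbf S})&\le F(u)+I(\mathbf T;\vec{\mathbf S}\mid\mathbf N_u)\\&\le F(u)+E\,D\big(P\|\mathrm{Poi}(\hat w)\big)=F(u)+EJ+\ell(u).\end{aligned}\tag{8}$$

We next need one direction of the Poisson information-estimation identity [18], and we include its short proof. With $Q_\delta=E[\mathrm{Poi}(\delta w)\mid\mathbf N_u]$,

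$$F(u+\delta)-F(u)=E\,D\big(\mathrm{Poi}(\delta w)\|Q_\delta\big).$$

Write the divergence as a sum of nonnegative terms $Q_\delta\,\phi(\mathrm{Poi}(\delta w)/Q_\delta)$. Keep only the outcomes consisting of a single arrival at some $y$. Their two probabilities, divided by $\delta$, tend to $w(y)$ and $\hat w(y)$ as $\delta\downarrow0$. Fatou's lemma gives $F'(u)\ge\ell(u)$ wherever the nondecreasing function $F$ is differentiable.

By (8), $(e^uF(u))'\ge e^u\big(I(\mathbf T;\vec{\mathbf S})-EJ\big)$ almost everywhere. A nondecreasing function increases by at least the integral of its derivative. Integrating over $[0,A]$ proves the following.

**Theorem 2 (Token Information Versus Dose Information).** *For finite $\mathcal Y$ and every $A>0$,*
$$I(\mathbf T;\vec{\mathbf S})\le\frac{F(A)}{1-e^{-A}}+EJ.$$

### C. Layered Doses

It remains to turn $J$ into information that a dose can carry. Groups of different sizes call for fluctuations of different sizes. We supply all sizes at once by superposition coding [19].

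Choose a finite or infinite list of amplitudes $\beta_j>0$ and probabilities $p_j\in(0,1]$ with $\sum_jp_j\beta_j\le A$. Let $B_{mj}$ be Bernoulli($p_j$) and let $\sigma_{mj}$ be fair signs, all independent. For a fixed schedule, send

$$\Lambda=\sum_m\theta_m\delta_{t_m},\qquad\theta_m=\sum_j\beta_jB_{mj}(1+\sigma_{mj}).\tag{9}$$

Then $E\theta_m\le A$. Put

$$v_j=p_j\beta_j^2,\qquad V_j=A+v_1+\dots+v_j,\qquad b_j=(1-p_j)(\beta_j+\beta_j^2).$$

Let $\mathcal G_j$ be generated by all the variables $B$ and by all signs in layers above $j$. The chain rule and the independence of the signs give

$$I(\Lambda;\mathbf N)\ge\sum_j\sum_mI(\sigma_{mj};\mathbf N,\mathcal G_j).\tag{10}$$

For an infinite list, apply the chain rule to the first $j_1$ layers given $\mathcal G_{j_1}$ and let $j_1\to\infty$.

For a fair sign $\sigma$ and any square-integrable function $Z$ of an observation $O$, the Pinsker and Cauchy-Schwarz inequalities give

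$$I(\sigma;O)\ge\tfrac12E\big[E[\sigma|O]^2\big]\ge\frac{(E\sigma Z)^2}{2EZ^2}.\tag{11}$$

Fix $m$ and $j$. Write $\mathbf N(h)=\sum_yh(y)\mathbf N(y)$, and similarly $W_l(h)$. Choose

$$h=\frac{q_m}{V_j+b_jq_m},\qquad Z=B_{mj}\big(\mathbf N(h)-E[\mathbf N(h)\mid\mathcal G_j]\big).$$

Then $E\sigma_{mj}Z=p_j\beta_jW_m(h)$.

The conditional variance of $\mathbf N(h)$ has a Poisson part and a part due to the unknown signs. Since $W_l(h)^2\le W_l(h^2)$,

$$\operatorname{Var}(\mathbf N(h)\mid\mathcal G_j)\le\sum_l\Big(E[\theta_l\mid\mathcal G_j]+\sum_{i\le j}\beta_i^2B_{li}\Big)W_l(h^2).$$

Given $B_{mj}=1$, the bracket has mean at most $V_j$ for $l\ne m$ and at most $V_j+b_j$ for $l=m$. Hence

$$EZ^2\le p_j\sum_yw\,(V_j+b_jq_m)\,h^2=p_jW_m(h).$$

By (11), the $(m,j)$ term of (10) is at least

$$\frac{v_j}2W_m(h)=\frac{v_j}2\sum_y\frac{w\,q_m^2}{V_j+b_jq_m}.$$

For a random schedule, draw the $\theta_m$ independently of $\mathbf T$ and use $I(\Lambda;\mathbf N)\ge I(\Lambda;\mathbf N\mid\mathbf T)$. Summing over $m$ and $j$ proves the next theorem.

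**Theorem 3 (Information in a Layered Dose).** *For finite $\mathcal Y$, the dose (9) satisfies*
$$I(\Lambda;\mathbf N)\ge E\langle f\rangle,\qquad f(n)=\frac12\sum_j\frac{v_j}{V_j+b_j/n}.$$

### D. Embedding the Arrivals in a Poisson Process

At equal energy, Theorem 2 loses a factor $e/(e-1)$. To obtain ratios near one, we place most of the arrivals inside a slightly denser Poisson process, using thinning [20].

Fix $A>1$ and $0<s_0<1$. Fix continuous positive rates $\nu_s(y)$ that do not depend on the schedule. Let $\vec{\mathbf S}_0$ be the arrivals read by time $s_0$, and put $\bar r_s=\min(r_s,A)$.

Call an arrival read at $(s,y)$ type 1 with probability $\bar r_s/r_s$, and type 2 otherwise. Add dummy points of type 0 with intensity $w(A-\bar r_s)$, by thinning an independent Poisson process of rate $Aw$. Types 0, 1 and 2 then have intensities

$$w(A-\bar r_s),\qquad w\bar r_s,\qquad w(r_s-A)_+.$$

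Given the schedule, the union $\Pi$ of types 0 and 1 has deterministic intensity $Aw$. It is therefore Poisson, and $I(\mathbf T;\Pi)=F(As_0)$.

Compare this system with a reference in which the three types are independent Poisson processes with rates $(A-1)w$, $w$ and $\nu_s$. The law of $\Pi$ is the same in both systems. In the reference, each point of $\Pi$ independently has type 1 with probability $1/A$. So the reference law of the labels and the type 2 points, given $\Pi$, does not depend on the schedule.

It follows that the information these add to $\Pi$ is at most the mean divergence between the two systems. We bound that divergence by (4). Types 0 and 1 contribute the integrand

$$w\phi(\bar r_s)+(A-1)w\,\phi\Big(\frac{A-\bar r_s}{A-1}\Big)\le\frac A{A-1}\,w\,(r_s-1)^2.$$

The arrivals $\vec{\mathbf S}_0$ are recovered from types 1 and 2. Using (5), we have proved the following.

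**Theorem 4 (Poisson Embedding).** *For finite $\mathcal Y$ and $A,s_0,\nu$ as above,*
$$I(\mathbf T;\vec{\mathbf S}_0)\le F(As_0)+\frac{A\,E\langle1\rangle}{A-1}\int_0^{s_0}\frac{s\,ds}{1-s}+E\int_0^{s_0}\sum_y\nu_s\,\phi\Big(\frac{w(r_s-A)_+}{\nu_s}\Big)ds.$$

## V. Results

### A. Bounds for Every Medium

**Theorem 5 (A Universal Conversion).** *There is one randomized map from schedules to doses, with $E[\Lambda\mid\mathbf T]=\mathbf T$, such that*
$$I(\mathbf T;\vec{\mathbf S})\le14\,I(\Lambda;\mathbf N)$$
*for every medium and every schedule law with $EM<\infty$. Consequently, for every cost function and budget,*
$$C_{\rm con}(\mathcal E)\le C_{\rm tok}(\mathcal E)\le14\,C_{\rm con}(\mathcal E).$$

**Proof.** We use three rules, each with $E\theta_m=1$. Let $I_i$ be the information carried under rule $i$.

Rule 0 sends $\Lambda=\mathbf T$, so $I_0=F(1)$.

Rule 1 is (9) with one layer and $A=p_1=\beta_1=1$. Each $\theta_m$ is 0 or 2, and Theorem 3 gives

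$$E\langle1\rangle\le4I_1.\tag{12}$$

Rule 2 is (9) with $A=1$, $\beta_j=2^{2j-1}$ and $p_j=2^{1-3j}$ for $j\ge1$. Here $v_j=2^{j-1}$, $V_j=2^j$ and $b_j\le\frac32\beta_j^2=3\cdot8^{j-1}V_j$. Hence

$$f(n)\ge\frac14\sum_{j\ge1}\frac1{1+3\cdot8^{j-1}/n}\ge\frac14\int_0^\infty\frac{dx}{1+3\cdot8^x/n}=\frac{\log(1+n/3)}{4\log8}.$$

By (3), $H_P(n)\le\frac12\log(6\pi e)+\frac12\log(1+n/3)$. Theorems 1–3 now give

$$I(\mathbf T;\vec{\mathbf S})\le\frac e{e-1}\,I_0+2\log(6\pi e)\,I_1+2\log 8\;I_2.\tag{13}$$

The coefficients sum to $13.61\ldots<14$. Choose one rule per channel use, with probability proportional to its coefficient. Concavity of information in the input law finishes the proof. ∎

**Theorem 6 (The Sharp Factor Is Two).** *For each $\epsilon>0$ there is a constant $A_\epsilon$ such that*
$$C_{\rm tok}(\mathcal E)\le(2+\epsilon)\,C_{\rm con}(A_\epsilon\mathcal E)$$
*for every medium, cost function and budget. No factor below 2 has this property, whatever constant multiplies the energy.*

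**Proof.** Fix $\delta\in(0,1]$ and an integer $j_0$ with $\delta(j_0-1)\ge3$. In (9) take

$$v_j=\delta A(1+\delta)^{j-1},\qquad p_j=(1+\delta)^{-(1+\delta)(j-j_0)_+},\qquad\beta_j=\sqrt{v_j/p_j}.$$

Then $V_j=A(1+\delta)^j$. The products $v_jp_j$ eventually decay geometrically, so $\sum_jp_j\beta_j=\gamma\sqrt A$, where $\gamma<\infty$ depends only on $\delta$ and $j_0$.

Set $A=\max(\gamma^2,1/\delta)$. Then $\sum_jp_j\beta_j\le A$. Also $\beta_j\ge1$, so $b_j\le2v_j/p_j$.

Each layer with $np_j\ge1$ contributes at least $v_j/(2V_j+4v_j)=\delta/(2+6\delta)$ to $f(n)$. For $n\ge1$ there are at least $j_0-1+\log n/(\delta(1+\delta))$ such layers. Therefore

$$(1+\delta)(1+3\delta)f(n)\ge\tfrac12(3+\log n)\ge H_P(n),$$

where the last step uses (3) and $\log(13\pi e/6)<3$. Theorems 1–3 give

$$C_{\rm tok}(\mathcal E)\le\Big(\frac1{1-e^{-1/\delta}}+(1+\delta)(1+3\delta)\Big)C_{\rm con}(A\mathcal E).$$

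The bracket tends to 2 as $\delta\to0$.

For sharpness, take one launch point, one arrival point, no loss and unit cost. The geometric law maximizes entropy under a mean constraint, so

$$C_{\rm tok}(\mathcal E)=\log(1+\mathcal E)+\mathcal E\log(1+1/\mathcal E).\tag{14}$$

The concentration channel is the discrete-time Poisson channel. Its capacity under a mean constraint is $\frac12\log\mathcal E+o(1)$ as $\mathcal E\to\infty$ [21]. Thus $C_{\rm tok}(\mathcal E)/C_{\rm con}(A\mathcal E)\to2$ for every fixed $A$. ∎

### B. Informative Tokens and Lossy Media

**Theorem 7 (Informative Tokens).** *In any medium, suppose a schedule with $0<EM<\infty$ has $I(\mathbf T;\vec{\mathbf S})=\iota\,EM$, where $0<\iota<\infty$. Then some dose of the same mean cost has*
$$I(\Lambda;\mathbf N)\ge\big(\iota-2-\log(1+\iota/2)\big)EM.$$

**Proof.** Let $\Lambda$ be the average of $L$ independent copies of $\mathbf T$. If each arrival were tagged with its copy, the information would be $LF(1/L)$. Given $\mathbf N$, the tags have entropy at most $EM\log L$.

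Apply Theorem 2 with $A=1/L$ and $J\le M$. Since $1-\frac1{2L}\le L(1-e^{-1/L})\le1$, we obtain

$$I(\Lambda;\mathbf N)\ge\Big(1-\frac1{2L}\Big)I(\mathbf T;\vec{\mathbf S})-(1+\log L)\,EM.$$

For each $L$ this passes to general $\mathcal Y$. Now take $L=\lceil\iota/2\rceil$. ∎

The logarithmic loss is sharp up to an additive constant. In example (14), as $\mathcal E\to0$, we have $\iota=\log(1/\mathcal E)+1+o(1)$. The Poisson channel carries only $\log(1/\mathcal E)-\log\log(1/\mathcal E)+O(1)$ nats per token [22].

**Theorem 8 (Lossy Media).** *If $W(\mathcal Y|x)\le\eta$ for all $x$, where $0<\eta\le1/2$, then for every budget*
$$C_{\rm tok}(\mathcal E)\le(1+2\sqrt\eta)^2\,C_{\rm con}(\mathcal E).$$

**Proof.** Given the schedule, the arrivals through $W$ have the law of the arrivals through $W/\eta$ that are read by time $\eta$. Apply Theorem 4 to $W/\eta$, with $s_0=\eta$ and $A=1+2\sqrt\eta$.

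Since $r_s\le1/(1-\eta)\le A$, the last term of Theorem 4 vanishes as $\nu\downarrow0$. Also $\int_0^\eta s\,ds/(1-s)\le\eta^2$. Passing from $W$ to $W/\eta$ replaces $F(u)$ by $F(u/\eta)$ and $\langle1\rangle$ by $\langle1\rangle/\eta$. In terms of the original medium, therefore,

$$I(\mathbf T;\vec{\mathbf S})\le F(A)+\frac{A\eta}{A-1}E\langle1\rangle\le\Big(A+\frac{4A\eta}{A-1}\Big)C_{\rm con}(\mathcal E)=A^2C_{\rm con}(\mathcal E).$$

The second inequality uses (1) and (12). ∎

### C. High Load

Call a medium *$(K,\kappa)$-bounded* if $\mathcal X$ splits into $K$ measurable cells such that $W(\cdot|x)\le\Gamma_k$ throughout cell $k$, for some measures $\Gamma_k$ of mass at most $\kappa$. Such a medium obeys the counting bound

$$I(\mathbf T;\vec{\mathbf S})\le K\log2+EM\log(2+2\kappa).\tag{15}$$

To see this, first reveal the number of launches in each cell. A unary code shows that these numbers have entropy at most $(K+EM)\log2$. Then list the tokens by cell and reveal the fate of each. The law of a fate in cell $k$ is dominated by $\Gamma_k$ plus a unit mass at "lost." Its divergence from the normalization of that measure is at most $\log(1+\kappa)$. This proves (15).

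**Theorem 9 (Bounded Media).** *For a $(K,\kappa)$-bounded medium with unit token cost, and $0<\epsilon\le1$,*
$$C_{\rm tok}(\mathcal E)\le(1+\epsilon)\,C_{\rm con}(\mathcal E)+\frac{5\kappa K}\epsilon\log\Big(1+\frac{\mathcal E}K\Big)+K\log(4+4\kappa).$$

**Proof.** Let $\Gamma=\sum_k\Gamma_k$, and discard outputs where it vanishes. Apply Theorem 4 with

$$A=1+\epsilon,\qquad 1-s_0=\frac1{1+\mathcal E/K},\qquad\nu_s=\frac{\Gamma}{\epsilon(1-s)}.$$

By (1), the first term is at most $(1+\epsilon)C_{\rm con}(\mathcal E)$. Since $\langle1\rangle=\sum_{y,m}W_mq_m\le\kappa K$, the second is at most $(2\kappa K/\epsilon)\log(1+\mathcal E/K)$.

For the third term, fix the schedule, $s$ and $y$. The argument of $\phi$ is

$$Z=\epsilon\,(Y-A\,EY)_+,\qquad Y=\sum_m1\{U_m\ge s\}\,W_m(y)/\Gamma(y).$$

The summands of $Y$ are independent and lie in $[0,1]$. Since $e^\epsilon-1\le\epsilon A$,

$$Ee^{\epsilon(Y-A\,EY)}\le\exp\big((e^\epsilon-1-\epsilon A)EY\big)\le1.$$

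Hence $\Pr(Z>z)\le e^{-z}$, and $E\phi(Z)\le1+EZ^2\le3$. The third term is therefore at most $(3\kappa K/\epsilon)\log(1+\mathcal E/K)$.

Finally, let $\mathbf T_1$ be the tokens unread at time $s_0$, and let $\vec{\mathbf S}_1$ be their arrivals. Given $\mathbf T_1$, these arrivals are independent of $(\mathbf T,\vec{\mathbf S}_0)$. Thus

$$I(\mathbf T;\vec{\mathbf S})\le I(\mathbf T;\vec{\mathbf S}_0)+I(\mathbf T_1;\vec{\mathbf S}_1).$$

The mean size of $\mathbf T_1$ is at most $K$, so (15) bounds the last term by $K\log(4+4\kappa)$. ∎

### D. From Token Timing to Window Counts

We now take the identical-token channel of [1]. Launches lie in $[0,\tau]$, each costs one unit, and $W(dy|x)=g(y-x)\,dy$.

Assume that $g$ vanishes on the negative axis, that $0<\int g\le1$, and that $g$ has finite total variation $\omega$ on $\mathbb R$. The exponential density $\mu e^{-\mu d}$ qualifies, with $\omega=2\mu$. So do the inverse Gaussian and Lévy densities of diffusion.

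Define the token information rate

$$C_t(\lambda)=\limsup_{\tau\to\infty}C_{\rm tok}(\lambda\tau)/\tau.$$

This allows a random token count, so it is at least the rate defined in [1].

Define $C_\Delta(\lambda)$ in the same way for a slotted system. Its sender places doses only at multiples of $\Delta$, and its receiver sees only the counts in the windows $[i\Delta,(i+1)\Delta)$, $i\ge0$. This is the LTI-Poisson model with no background and no peak limit. Clearly $C_\Delta\le C_t$. The next theorem concerns these block information rates and needs no assumption on the mean passage time.

**Theorem 10 (Window Counts Attain the Timing Rate).** *Let $g$ be as above. For $0<\epsilon\le1$ and $\omega\Delta\le1/2$,*
$$C_t(\lambda)\le(1+\epsilon)C_\Delta(\lambda)+\omega\Big[\frac{10}\epsilon\log\Big(1+\frac\lambda\omega\Big)+4\lambda\Delta\log\frac7{\omega\Delta}+4\Big].\tag{16}$$
*Moreover, $C_t(\lambda)/\log\lambda\to\infty$ as $\lambda\to\infty$. If $\Delta=\Delta(\lambda)$ satisfies $1\le\lambda\Delta=o(C_t(\lambda)/\log\lambda)$, then*
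$$C_\Delta(\lambda)/C_t(\lambda)\to1.$$
*In particular, the number $\lambda\Delta$ of tokens per window may tend to infinity.*

**Proof.** *Step 1: Poisson release.* For $x\in[a,a+1/\omega]$, the value $g(y-x)$ is at most $g(y-a)$ plus the variation of $g$ on $[y-a-1/\omega,\,y-a]$. This envelope has integral at most 2. The medium is therefore $(K,2)$-bounded with $K=\lceil\omega\tau\rceil$, and Theorem 9 applies.

*Step 2: slots and windows.* Define a medium $\tilde W$ that rounds the launch down to a multiple of $\Delta$, applies the delay, and then redraws the arrival uniformly in its window.

Rounding and redrawing each change the arrival density by at most $\eta=\omega\Delta$ in $L^1$, and both preserve its mass. Thus the kernels $W^+=(W-\tilde W)_+$ and $W^-=(\tilde W-W)_+$ each have mass at most $\eta$.

Take a dose $\Lambda$ of mean mass at most $\lambda\tau$. Given $\Lambda$, let $\mathbf N^0,\mathbf N^+,\mathbf N^-$ be independent Poisson arrivals through $\min(W,\tilde W)$, $W^+$ and $W^-$. Then $\mathbf N=\mathbf N^0+\mathbf N^+$ and $\tilde{\mathbf N}=\mathbf N^0+\mathbf N^-$ are the arrivals through $W$ and $\tilde W$. Hence

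$$I(\Lambda;\mathbf N)\le I(\Lambda;\tilde{\mathbf N})+H(\mathbf N^-\mid\tilde{\mathbf N})+I(\Lambda;\mathbf N^+).$$

The first term is attained by the slotted system.

For the second, describe which points of $\tilde{\mathbf N}$ belong to $\mathbf N^-$ using a code for independent Bernoulli($\eta$) labels. Since $-\log(1-\eta)\le2\eta$, the mean cost is at most $\eta\lambda\tau(2+\log(1/\eta))$.

For the third, $\mathbf N^+$ is the output of the $(K,2/\eta)$-bounded medium $W^+/\eta$ under a Poisson schedule of mean $\eta\Lambda$. By (15), it carries at most $K\log2+\eta\lambda\tau\log(5/\eta)$.

The last two terms total at most $K\log2+2\eta\lambda\tau\log(7/\eta)$. Insert this in Theorem 9, divide by $\tau$, and let $\tau\to\infty$. Using $1+\epsilon\le2$ and $\log48<4$ gives (16).

*Step 3: growth.* Fix $\Delta_0>0$ and put $n=\lfloor\tau/\Delta_0\rfloor$. In the first $n$ slots of width $\Delta_0$, send independent doses uniform on $[0,2\lambda\Delta_0]$. Let $g_*$ be the first nonzero window integral of $g$, and let $i_0$ be its index.

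The Poisson means of the counts in windows $i_0,\dots,i_0+n-1$ are a triangular linear function of the doses, with diagonal $g_*$. Their differential entropy is therefore $n\log(2g_*\lambda\Delta_0)$. Each count estimates its mean with mean square error at most $\lambda\Delta_0$. The Gaussian maximum entropy bound gives

$$I(\Lambda;\mathbf N)\ge n\log(2g_*\lambda\Delta_0)-\frac n2\log(2\pi e\lambda\Delta_0).$$

Thus $\liminf_{\lambda\to\infty} C_t(\lambda)/\log\lambda\ge1/(2\Delta_0)$. Since $\Delta_0$ is arbitrary, the ratio tends to infinity.

*Step 4: the limit.* By (15), $C_t(\lambda)\le\omega\log2+\lambda\log6$, so the stated condition forces $\Delta\to0$. Since $\Delta\ge1/\lambda$, the bracket in (16) is $O(\lambda\Delta\log\lambda)=o(C_t)$ for fixed $\epsilon$. Divide (16) by $C_t$, let $\lambda\to\infty$, and then let $\epsilon\to0$. ∎

## VI. Discussion & Conclusion

### A. Engineering Implications

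**Concentration Models and Fundamental Limits:** Within the model of Section II-C, token control cannot change a capacity scaling law. Theorem 5 is uniform in energy, distance, payload length and number of emitters, even when these vary together. The order of growth of capacity can therefore be found from Poisson likelihoods, without the sums over $M!$ orderings that arise in [1], [2].

**Precise Timing and Coarse Timing:** The counting scheme of [1, Fig. 6] sends one burst per clearing interval and falls well below the timing bound. Long windows are indeed costly. The entropy of the launch counts gives $C_\Delta\le\Delta^{-1}\log(e(1+\lambda\Delta))$, so $C_\Delta/C_t\to0$ for fixed $\Delta$ in the setting of Theorem 10. Windows must shrink as the load grows, but they need never resolve single tokens.

**Unknown Media and Multiple Senders:** The conversion in Theorem 5 preserves a fourteenth of the information in all media at once. Each of its three rules also acts independently on each token. By (13), independent senders that agree on the best rule retain a fourteenth of their total information.

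**Open Questions:** The best constant at equal energy is not determined here. It is below 14, and example (14) at large $\mathcal E$ shows that it exceeds 2. We also do not know whether the additive gap at high load stays bounded. Peak constraints, receptor rebinding and interacting tokens lie outside our model.

### B. Biological Implications

Theorem 8 limits what an organism could gain from an exact emitter. If at most one molecule in $10^4$ reaches the target, and molecules move independently, perfect control of release raises capacity by less than 4.1% over the best Poisson release. This holds at every energy budget and for every law of delay and corruption.

## References

[1] C. Rose and I. S. Mian, "Inscribed matter communication: Part I," arXiv:1606.05023, 2016.

[2] C. Rose and I. S. Mian, "Inscribed matter communication: Part II," arXiv:1606.05036, 2016.

[3] H. C. Berg, *Random Walks in Biology*. Princeton Univ. Press, 1993.

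[4] A. Gohari, M. Mirmohseni, and M. Nasiri-Kenari, "Information theory of molecular communication: Directions and challenges," arXiv:1612.03360, 2016.

[5] G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion-based molecular communication networks over LTI-Poisson channels," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 1, 2015.

[6] A. W. Eckford and C.-B. Chae, "Scaling laws for molecular communication," arXiv:1404.0346, 2014.

[7] A. Makur, "Coding theorems for noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," arXiv:2111.00559, 2021.

[9] L. Feng, G. Lv, X. Li, and Y. Jin, "Volume-refined achievability and converse approximations for noisy permutation channels," arXiv:2605.25699, 2026.

[10] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

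[11] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[12] Y. Gerzon, I. Shomorony, and N. Weinberger, "Capacity of frequency-based channels: Encoding information in molecular concentrations," arXiv:2405.07785, 2024.

[13] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[16] A. J. Stam, "Distance between sampling with and without replacement," *Statist. Neerlandica*, vol. 32, 1978.

[17] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[18] R. Atar and T. Weissman, "Mutual information, relative entropy, and estimation in the Poisson channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

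[19] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[20] Y. Ogata, "On Lewis' simulation method for point processes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[21] A. Lapidoth and S. M. Moser, "On the capacity of the discrete-time Poisson channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[22] L. Wang and G. W. Wornell, "A refined analysis of the Poisson channel in the high-photon-efficiency regime," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
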